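# A short proof of the Law of Large Numbers for constrained hybrid Monte-Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Hartmann's Law of Large Numbers for hybrid Monte-Carlo with the RATTLE integrator. The constraint manifold is assumed connected, and the integration time so small that the trajectories from each point reach a set of positive measure. No bound on the potential is required. Instead of proving irreducibility, we show that the limit in Birkhoff's theorem is locally constant. An explicit inequality guarantees the smallness condition. It holds for one-step trajectories of any step-size and, on a compact manifold, for all integration times below a threshold independent of the number of steps. An example shows that on a non-compact manifold the law can fail for arbitrarily small times, so that some uniformity in the starting point is indispensable.

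## 1 Introduction

Let $Q\subset\mathbf R^n$ be open, and let $\Sigma=\varphi^{-1}(0)$, where $0$ is a regular value of the smooth map $\varphi:Q\to\mathbf R^{n-d}$ and $d\ge1$. Denote the surface measure of $\Sigma$ by $\sigma$. Given a smooth potential $V:Q\to\mathbf R$ and $\beta>0$, we wish to compute averages

$$\mathbf E_\Sigma f=\int_\Sigma f\,d\mu\,,\qquad \mu(dq)=\frac1Z\,e^{-\beta V(q)}\,\sigma(dq)\,, \tag{1.1}$$

where the normalization constant $Z$ is assumed finite.

**The sampling problem.** Hybrid Monte-Carlo (HMC) draws a random momentum, performs $N$ RATTLE steps of size $h$, and accepts or rejects the end point according to the energy error. This produces a Markov chain $X_0,X_1,\dots$ on $\Sigma$. The main theorem of Hartmann [1, Proposition 4.7] states that, if $\tau=Nh$ is sufficiently small and $f\in L^1(\mu)$, then

$$\frac1L\sum_{k=0}^{L-1}f(X_k)\to\mathbf E_\Sigma f\quad\text{as } L\to\infty\quad\text{(almost surely)} \tag{1.2}$$

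for almost every initial value.

Two qualifications are left implicit in [1]. First, $\Sigma$ has to be connected. Second, "sufficiently small" means there that nearby points are joined by a discrete trajectory [1, Section 4.1.2]. This is a local requirement, and the same $\tau$ has to meet it at every point. If either qualification is simply dropped, the statement is false (Section 5.1).

**Main objective.** We prove (1.2) for connected $\Sigma$ under the following form of the smallness requirement.

> **(S)** For every $q\in\Sigma$, the end points of the $N$-step RATTLE trajectories starting at $q$ form a set of positive measure.

Condition (S) is weaker than the requirement in [1], and it is necessary for the irreducibility condition on which the proof in [1] rests. We also prove that it holds for small $\tau$, uniformly in $N$ and uniformly for $q$ in compact sets. The argument needs three textbook theorems, due to Birkhoff, Lévy and Sard, and no result of [1].

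## 2 Ergodicity of hybrid Monte-Carlo

### 2.1 Earlier approaches

For unconstrained systems, Schütte [2] obtained ergodicity from two hypotheses: a mixing condition, and local invertibility of the end point as a function of the momentum. Cancès, Legoll and Stoltz [3] proved irreducibility for potentials bounded from above by minimizing the discrete action. Durmus, Moulines and Saksman [4] treat potentials with Lipschitz gradient.

The constrained proof in [1] follows [3]. It derives invariance of $\mu$ from symplecticity in local coordinates and quotes an existence theorem for discrete trajectories. It then passes from open sets to Borel sets, identifies the local and ambient integrators, and applies the limit theorem for irreducible chains. Brubaker, Salzmann and Urtasun [5] also proceed through irreducibility, as do Whalley, Paulin and Leimkuhler [6] for randomized integration times. The latter assume connectedness and unique solvability of the two-point problem on balls of a fixed radius. These two papers obtain convergence in total variation, which we do not discuss.

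We borrow several ideas. Minimizing the action comes from [3], and the role of an invertible end point map from [2]. The symmetry of the Jacobian in Lemma 3.1 was observed for random walks on manifolds by Zappa, Holmes-Cerfon and Goodman [7]. The treatment of failed steps is that of [7] and of Lelièvre, Rousset and Stoltz [8]. That local regularity and connectedness together give ergodicity is familiar from Hopf's argument and from the theory of strong Feller processes; cf. [9].

The saving comes from combining these ideas. A single nondegenerate trajectory from each point suffices, so we need neither irreducibility nor a mixing condition. Working with pairs of positions removes the symplectic geometry and the local integrator. Existence of trajectories reduces to one application of the Cauchy–Schwarz inequality.

### 2.2 Invariant functions

We use the following standard facts; see [10] for the first two and [11] for the third.

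- **Birkhoff.** If $\theta$ preserves a probability measure and $F$ is integrable, then $L^{-1}\sum_{k<L}F\circ\theta^k$ converges almost surely and in $L^1$ to a limit $Y$ with $Y\circ\theta=Y$.
- **Lévy.** If $Y$ is an integrable function of $X_0,X_1,\dots$, then $\mathbf E[Y\,|\,X_0,\dots,X_k]\to Y$ in $L^1$.
- **Sard.** The critical values of a smooth map between $d$-dimensional manifolds form a null set.

The first two have a well-known consequence.

**Lemma 2.1.** *Let $(X_k)$ be a Markov chain started in an invariant probability measure $\mu$, and let $f\in L^1(\mu)$. There is $g\in L^1(\mu)$ with $\int g\,d\mu=\int f\,d\mu$ such that $g(X_1)=g(X_0)$ almost surely and*

$$\frac1L\sum_{k=0}^{L-1}f(X_k)\to g(X_0)\quad\text{almost surely and in }L^1 .$$

*Proof.* Apply Birkhoff's theorem to the shift $\theta$ on path space. Call the limit $Y$ and put $g(q)=\mathbf E[Y\,|\,X_0=q]$. Since $Y=Y\circ\theta^k$, the Markov property gives $g(X_k)=\mathbf E[Y\,|\,X_0,\dots,X_k]$, which tends to $Y$ in $L^1$. But the norm of $g(X_k)-Y=(g(X_0)-Y)\circ\theta^k$ does not depend on $k$. Hence $g(X_k)=Y$ almost surely for all $k$. Taking expectations gives $\int g\,d\mu=\int f\,d\mu$. □

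To prove (1.2) it is therefore enough to show that $\mu$ is invariant and that $g$ is constant almost everywhere.

## 3 Constrained systems

As in [1, Section 4], the mass is one and $H(q,p)=\frac12|p|^2+V(q)$. The phase space and its Liouville measure are

$$\mathscr B=\{(q,p):q\in\Sigma,\ p\in T_q\Sigma\}\,,\qquad \lambda(dq\,dp)=\sigma(dq)\,dp\,,$$

where $dp$ is Lebesgue measure on $T_q\Sigma$. We write $\pi(q,p)=q$ and $R(q,p)=(q,-p)$, and we let $P_q$ be the orthogonal projection onto $T_q\Sigma$.

### 3.1 RATTLE in terms of positions

A RATTLE step from $(q,p)\in\mathscr B$ to $(q',p')\in\mathscr B$ solves

$$\frac{q'-q}{h}=p-\frac h2\big(\nabla V(q)+\mathbf D\varphi(q)^T\ell\big)\,,\qquad p'=\frac{q'-q}{h}-\frac h2\big(\nabla V(q')+\mathbf D\varphi(q')^T\ell'\big)$$

with Lagrange multipliers $\ell,\ell'$. The multiplier terms are arbitrary normal vectors. After projecting them away, the step reads

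$$(q,p)=G(q,q')\,,\qquad (q',-p')=G(q',q)\,, \tag{3.1}$$

where $G:\Sigma\times\Sigma\to\mathscr B$ is the discrete Legendre transform

$$G(q,q')=\Big(q,\ P_q\Big(\frac{q'-q}{h}+\frac h2\nabla V(q)\Big)\Big)\,.$$

The first equation in (3.1) may have several solutions $q'$ or none, so the algorithm has to specify which solution it uses. We encode this choice by a *branch*. This is an open set $D\subset\Sigma\times\Sigma$ such that

1. $D$ contains the diagonal and is invariant under the swap $\iota(q,q')=(q',q)$;
2. on $D$, the map $G$ is injective and has invertible differential.

The second property concerns only the map $(q,q')\mapsto(q,P_q(q'-q))$, so it does not involve $h$ or $V$. By the inverse function theorem, every sufficiently thin symmetric open neighbourhood of the diagonal is a branch. If $\Sigma$ is an affine subspace, one can take $D=\Sigma\times\Sigma$. In practice $D$ consists of the pairs that the nonlinear solver connects in both directions [7, 8].

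From now on $D$ is an arbitrary fixed branch. By (3.1), the RATTLE step is the map

$$\Psi_h=R\circ T\,,\qquad T=G\circ\iota\circ G^{-1}\,,$$

defined on the open set $G(D)$. Outside this set the step *fails*.

Consider points $q_0,\dots,q_N\in\Sigma$ with all consecutive pairs in $D$. They form a trajectory precisely when the incoming and outgoing momenta agree at each intermediate point, that is, when $RG(q_k,q_{k-1})=G(q_k,q_{k+1})$. Written out, this is

$$P_{q_k}\big(q_{k+1}-2q_k+q_{k-1}+h^2\nabla V(q_k)\big)=0\,,\qquad 0<k<N\,. \tag{3.2}$$

### 3.2 Reversibility and conservation of volume

Let $\Omega\subset\mathscr B$ be the open set from which $N$ steps succeed, and put $\Phi=R\circ\Psi_h^N$ on $\Omega$.

**Lemma 3.1.** *The map $\Phi$ is a smooth involution of $\Omega$ that preserves $\lambda$.*

*Proof.* Let the columns of $E$ and $E'$ be orthonormal bases of $T_q\Sigma$ and $T_{q'}\Sigma$. The map $G$ keeps $q$ fixed, and its derivative in $q'$ has the matrix $h^{-1}E^TE'$. Hence $G$ carries the measure

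$$h^{-d}\,|\det E^TE'|\ \sigma(dq)\,\sigma(dq')$$

on $D$ to $\lambda$ on $G(D)$. Swapping $q$ and $q'$ transposes $E^TE'$, so this measure is invariant under $\iota$. Thus $T$ is a smooth involution that preserves $\lambda$, and so is $R$.

Now $\Phi=TRT\cdots RT$, with $N$ factors $T$, so $\Phi$ preserves $\lambda$ too. This word reads the same in both directions. Applied to $\Phi(z)$, it undoes the factors one at a time and returns $z$. □

## 4 Constrained hybrid Monte-Carlo

Given $X_k=q$, draw $p\in T_q\Sigma$ with density proportional to $e^{-\beta|p|^2/2}$, and let $z=(q,p)$. If $z\in\Omega$, set $X_{k+1}=\pi\Phi z$ with probability

$$\min\big(1,\ e^{-\beta(H(\Phi z)-H(z))}\big)\,.$$

In all other cases set $X_{k+1}=q$. The final momentum flip in $\Phi$ changes neither position nor energy, so this is the chain of [1], with failed trajectories rejected. The set of points accessible from $q$ is

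$$A(q)=\{\pi\Phi(q,p):(q,p)\in\Omega\}\,,$$

and condition (S) says that $\sigma(A(q))>0$ for every $q\in\Sigma$.

### 4.1 Invariance of the Gibbs measure

Let $X_0$ have law $\mu$. The Gaussian normalization constant is the same on every tangent space, so $z$ has a density $\rho\propto e^{-\beta H}$ with respect to $\lambda$. For every bounded measurable $u$ on $\Sigma\times\Sigma$ that vanishes on the diagonal, we therefore have

$$\mathbf E\,u(X_0,X_1)=\int_\Omega u(\pi z,\pi\Phi z)\,\min\big(\rho(z),\rho(\Phi z)\big)\,\lambda(dz)\,. \tag{4.1}$$

**Lemma 4.1.** *The measure $\mu$ is invariant.*

*Proof.* Take $u(a,b)=f(b)-f(a)$ with $f$ bounded. By Lemma 3.1, the substitution $z\mapsto\Phi z$ turns the integral (4.1) into its negative. Hence $\mathbf Ef(X_1)=\mathbf Ef(X_0)$. □

### 4.2 Invariant functions are locally constant

**Lemma 4.2.** *Let $X_0$ have law $\mu$, and let $g$ be measurable with $g(X_1)=g(X_0)$ almost surely. If $W\subset\Sigma$ is open and connected and $\sigma(A(q))>0$ for all $q\in W$, then $g$ is almost everywhere constant on $W$.*

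*Proof.* Apply (4.1) to the indicator function of $\{g(a)\neq g(b)\}$. Since $\rho>0$, we get

$$g(\pi z)=g(\pi\Phi z)\quad\text{for almost every }z\in\Omega\,. \tag{4.2}$$

Fix $q\in W$. The image of $p\mapsto\pi\Phi(q,p)$ has positive measure, so by Sard's theorem this map has an invertible derivative at some $p$. The derivative of $z\mapsto(\pi z,\pi\Phi z)$ at $(q,p)$ is then block triangular and invertible. Consequently this map sends a neighbourhood of $(q,p)$ diffeomorphically onto a product $U\times U'$ of open sets with $q\in U$.

By (4.2), $g(a)=g(b)$ for almost every $(a,b)\in U\times U'$. Fubini's theorem provides one $b$ for which this holds for almost every $a\in U$. So $g$ is almost everywhere equal to a constant $c(q)$ near $q$.

Nonempty open sets have positive measure, so $c$ is well defined and locally constant. It is therefore constant on $W$, and countably many of the sets $U$ cover $W$. □

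### 4.3 Small integration times

It remains to show that $A(q)$ has positive measure when $\tau$ is small. Put

$$K(q,r)=\{x\in\Sigma:|x-q|\le r\}\,.$$

Call $r>0$ *admissible at $q$* if $K=K(q,r)$ is compact and $K\times K\subset D$. At each point, all sufficiently small radii are admissible. For such a radius let

$$m(q,r)=\max_{K(q,r)}V-V(q)\,.$$

**Lemma 4.3.** *If $r$ is admissible at $q$ and*

$$\tau(\tau-h)\,m(q,r)<2r^2\,, \tag{4.3}$$

*then $A(q)$ contains a neighbourhood of $q$. In particular, for every compact $C\subset\Sigma$ there is $\tau_0>0$ such that $\sigma(A(q))>0$ for all $q\in C$ and all $N,h$ with $Nh<\tau_0$.*

*Proof.* Write $K=K(q,r)$ and $m=m(q,r)$. Fix $q_0=q$ and $q_N=b\in K$, and minimize the discrete action

$$S=\sum_{k=0}^{N-1}|q_{k+1}-q_k|^2-2h^2\sum_{k=1}^{N-1}\big(V(q_k)-V(q)\big)$$

over $q_1,\dots,q_{N-1}$ in the compact set $K$. The path that waits at $q$ until the last step has action $|b-q|^2$. A minimizer therefore satisfies

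$$\sum_{k=0}^{N-1}|q_{k+1}-q_k|^2\le|b-q|^2+2h^2(N-1)\,m\,.$$

Close the path by the segment from $b$ to $q$. The resulting polygon has length at least $2|q_k-q|$ for each $k$, so the Cauchy–Schwarz inequality gives

$$2|q_k-q|\le|b-q|+\sqrt{N|b-q|^2+2\tau(\tau-h)\,m}\,.$$

By (4.3), the right-hand side is less than $2r$ when $b$ is close to $q$. Every $q_k$ is then interior to $K$ in $\Sigma$, so the tangential derivatives of $S$ vanish. These conditions are exactly (3.2). Since $K\times K\subset D$, the minimizer is a trajectory, and $b\in A(q)$.

For the last assertion, cover $C$ by finitely many sets $K(x_i,r_i/2)$ with $r_i$ admissible at $x_i$. The radius $r=\min_i r_i/2$ is admissible at every $q\in C$. Moreover, $m(q,r)$ is bounded by the oscillation of $V$ on the compact set $\bigcup_iK(x_i,r_i)$. □

### 4.4 The Law of Large Numbers

**Proposition 4.4.** *Let $\Sigma$ be connected, and let $\tau=Nh$ be sufficiently small in the sense of* (S). *This is the case if (4.3) holds at every $q\in\Sigma$ for some admissible radius, which may depend on $q$. Then for every $f\in L^1(\mu)$ and almost every initial value $X_0\in\Sigma$,*

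$$\frac1L\sum_{k=0}^{L-1}f(X_k)\to\mathbf E_\Sigma f\quad\text{as }L\to\infty\quad\text{(almost surely)}.$$

*Proof.* Lemma 4.3 shows that (4.3) implies (S). Start the chain in $\mu$. By Lemmas 4.1 and 2.1, the averages converge almost surely to $g(X_0)$. By Lemma 4.2 with $W=\Sigma$, the function $g$ is almost everywhere constant, and the constant is $\int g\,d\mu=\mathbf E_\Sigma f$. Conditioning on $X_0$ gives the assertion, since $\mu$ and $\sigma$ have the same null sets. □

**Corollary 4.5.** *Let $\Sigma$ be connected. The conclusion of Proposition 4.4 holds in each of the following cases.*

1. *$N=1$, and $h>0$ is arbitrary.*
2. *$\Sigma$ is compact and $\tau<\tau_0$, where $\tau_0>0$ does not depend on $N$.*
3. *One radius $r$ is admissible at all points, $M=\sup_q m(q,r)$ is finite, and $\tau^2M<2r^2$. The supremum is finite if $V$ is bounded or Lipschitz on $\Sigma$.*
4. *$\Sigma$ is an affine subspace, $D=\Sigma\times\Sigma$, $V(q)\le c_0+c|q|^2$ on $\Sigma$ with $c\geq 0$, and $c\,\tau(\tau-h)<2$.*

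*Proof.* In the first case the left-hand side of (4.3) is zero. The second case is Lemma 4.3 with $C=\Sigma$, and the third is immediate from (4.3). In the fourth case all radii are admissible and $\limsup_{r\to\infty}m(q,r)/r^2\le c$. □

**Remark 4.6.** The constant $2$ in (4.3) cannot be increased. Let $\Sigma$ be a line with coordinate $q$, and take $V=q^2/h^2$ and $N=2$, so that $c\,\tau(\tau-h)=2$. Equation (3.2) gives $q_2=-q_0$ whatever the momentum. This is the familiar resonance of HMC: $|X_k|$ is constant and (1.2) fails.

## 5 Examples and non-compact constraints

### 5.1 The two qualifications

**Connectedness.** Let $\Sigma$ consist of two parallel lines, and let the solver choose the smaller multiplier. The chain then never changes lines, however small $\tau$ is. See [12] for a sampler designed for disconnected constraints.

**Uniformity.** Let $\chi:\mathbf R\to[0,\infty)$ be smooth and convex, with $\chi(0)=1$, and suppose that it vanishes exactly on $[1,\infty)$. On $Q=\mathbf R^2$ take

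$$\varphi(x,y)=y^2+\chi(x)-1\,,\qquad V(x,y)=x^4\,.$$

Then $\Sigma$ is a connected convex curve in the half-strip $x\ge0$, $|y|\le1$. It consists of the two rays $x\ge1$, $y=\pm1$, joined by a cap. The potential is smooth and bounded from below, and $Z<\infty$.

The tangent vector $t=(2y,|\chi'(x)|)$ never vanishes and turns monotonically through the angle $\pi$. For each $q$, the points $q'$ with $\langle t(q),t(q')\rangle>0$ therefore form an arc, along which $\langle t(q),q'\rangle$ has positive derivative. Hence

$$D=\{(q,q'):\langle t(q),t(q')\rangle>0\}$$

is a branch. It follows the trivial solution until the projection becomes tangential. From a point of the upper ray it selects the solution with $y>0$, which is the one with the smaller multiplier.

**Proposition 5.1.** *In this example, (1.2) fails on a set of initial values of positive measure for every $h>0$ and every $N\ge2$.*

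*Proof.* Start at $q_0=(x_0,1)$ with $x_0>1+1/h+|\chi'(0)|$. A successful first step ends at some $q_1=(x_1,y_1)$ with $y_1>0$. By (3.2), a second step to $q_2=(x_2,y_2)$ requires

$$2y_1\big(x_0+x_2-2x_1+4h^2x_1^3\big)+|\chi'(x_1)|\,\big(1+y_2-2y_1\big)=0\,.$$

We have $x_2\ge0$, $y_2\ge-1$ and $|\chi'(x_1)|\le|\chi'(0)|$. Also $2x-4h^2x^3\le1/h$ for $x\ge0$. The left-hand side is thus at least

$$2y_1\big(x_0-1/h-|\chi'(0)|\big)>0\,.$$

So the second step has no solution on any branch, and the chain stays at $q_0$ forever. In particular (1.2) fails for the indicator function of $\{x<1\}$. □

### 5.2 What holds without uniformity

If (S) is dropped altogether, the error in (1.2) is still controlled by the tails of $\mu$.

**Proposition 5.2.** *Let $W\subset\Sigma$ be nonempty, open and connected, with compact closure in $\Sigma$. There is $\tau_0>0$ such that the following holds whenever $Nh<\tau_0$ and $f\in L^1(\mu)$. For almost every initial value in $W$, the averages in (1.2) converge almost surely to one constant $c$, and*

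$$|c-\mathbf E_\Sigma f|\le\frac1{\mu(W)}\int_{\Sigma\setminus W}|f-\mathbf E_\Sigma f|\,d\mu\,.$$

*Proof.* Start the chain in $\mu$. By Lemmas 4.3 and 4.2, the function $g$ of Lemma 2.1 equals a constant $c$ almost everywhere on $W$. Let $I=\{g=c\}$. Since $\mathbf 1_I(X_k)=\mathbf 1_I(X_0)$ almost surely, convergence in $L^1$ gives

$$c\,\mu(I)=\lim_{L\to\infty}\frac1L\sum_{k=0}^{L-1}\mathbf E\big[\mathbf 1_I(X_0)f(X_k)\big]=\int_If\,d\mu\,.$$

Hence $(c-\mathbf E_\Sigma f)\,\mu(I)=-\int_{\Sigma\setminus I}(f-\mathbf E_\Sigma f)\,d\mu$. The bound follows because $I$ contains $W$ up to a null set. □

A connected $\Sigma$ is exhausted by such sets $W$, and the bound tends to zero along the exhaustion. For $N\ge2$ and non-compact $\Sigma$ outside the cases of Corollary 4.5, the exact law requires checking (S). Proposition 5.1 shows that this check cannot be avoided in general. We do not decide whether (S) holds for all small $\tau$ and every smooth potential in the special case of an affine $\Sigma$.

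## References

[1] C. Hartmann. An ergodic sampling scheme for constrained Hamiltonian systems with applications to molecular dynamics. *J. Stat. Phys.*, 130:687–711, 2008. Numbering follows the version of 28 November 2007.

[2] C. Schütte. *Conformational Dynamics: Modelling, Theory, Algorithm, and Application to Biomolecules*. Habilitation Thesis, Freie Universität Berlin, 1998.

[3] E. Cancès, F. Legoll, and G. Stoltz. Theoretical and numerical comparison of some sampling methods for molecular dynamics. *M2AN*, 41(2):351–389, 2007.

[4] A. Durmus, É. Moulines, and E. Saksman. Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *Ann. Statist.*, 48(6):3545–3564, 2020.

[5] M.A. Brubaker, M. Salzmann, and R. Urtasun. A family of MCMC methods on implicitly defined manifolds. *Proc. AISTATS*, PMLR 22:161–172, 2012.

[6] P.A. Whalley, D. Paulin, and B. Leimkuhler. Randomized time Riemannian manifold Hamiltonian Monte Carlo. arXiv:2206.04554, 2022.

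[7] E. Zappa, M. Holmes-Cerfon, and J. Goodman. Monte Carlo on manifolds: sampling densities and integrating functions. *Comm. Pure Appl. Math.*, 71:2609–2647, 2018.

[8] T. Lelièvre, M. Rousset, and G. Stoltz. Hybrid Monte Carlo methods for sampling probability measures on submanifolds. *Numer. Math.*, 143:379–421, 2019.

[9] M. Hairer and J.C. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.*, 164:993–1032, 2006.

[10] R. Durrett. *Probability: Theory and Examples*. 5th edition, Cambridge University Press, 2019.

[11] A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.*, 48:883–890, 1942.

[12] X. Wang and D. Han. A replica exchange Markov chain Monte Carlo method for disconnected implicit manifolds via tubular relaxation. arXiv:2604.22055, 2026.
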